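# The Price of Shield Decentralization in Collision-Avoidance Gridworlds

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized shields let learning agents avoid collisions without communicating, and in two-agent experiments they cost little reward. We determine what they cost with $n$ agents, for shields that are fixed before the goal is known. On every connected grid map with an empty cell, we characterize the best achievable travel time up to a constant factor. In a square room with $h\ge1$ empty cells, the best worst-case slowdown relative to a centralized shield is $\Theta(n/\mu+\sqrt n/\mu^{1/4})$, where $\mu=\min(n,h)$. This is $\Theta(n^{1/4})$ whenever at least half of the room is empty. The lower bounds allow any amount of shield memory, and the upper bounds assume that every agent observes all positions. In rooms of even side at least six, the decomposition algorithm of Melcer, Amato and Tripakis attains the optimal order, given a constant number of extra states and suitable choices. If it always starts from the joint action in which everyone waits, its slowdown is at least $\lfloor\sqrt n\rfloor$.

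## 1 Introduction

Reinforcement learning agents explore, and exploration can be dangerous. A shield prevents harm by removing unsafe actions [2]. When several agents act at once, the safety of one action depends on the others, so the direct extension of shielding requires communication [3].

Melcer, Amato and Tripakis [1] remove this requirement by decomposing a centralized shield into one shield per agent. Their collision shield is built without reward information and reused across tasks. With two agents, it performs about as well as the centralized shield. They note that their algorithm makes arbitrary choices which may affect performance, and propose improving those choices as future work.

In this work, we determine how far such improvements can go in the collision domain. We first show that the safety of a decentralized shield limits the number of choices it can offer per step. The limit depends on how many agents could have left the initially occupied cells by that time. The resulting lower bound on travel time is tight up to a constant factor on every map with an empty cell, and from every start.

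We then evaluate the bound in square rooms. However large the room, there is a start from which almost all goals that are one centralized step away take $\Omega(n^{1/4})$ steps under any given decentralized shield. When at least half of the room is empty, this order is optimal, and a broadcast of $n^{3/4}$ bits per step does not improve it.

Lastly, we return to the algorithm of [1]. For rooms of even side at least six, we attach a constant-size controller to the collision shield and specify the algorithm's choices so that its output is optimal up to a constant factor.

## 2 Related Work

Shield decomposition has been extended to partial observability [4], and local shields have been derived by assume-guarantee reasoning [5]. The closest work is by Adalat, Hamel-De le Court and Belardinelli [6]. They observe on a $2\times2$ example that local action sets can exclude an optimal joint action, and recover it by selecting a shield from a library. Their later work adds a communication budget and characterizes when a shield preserves the optimal return [7]. These results give conditions under which nothing is lost. We quantify the unavoidable loss as the team grows, including with libraries and broadcasts. We know of no earlier bounds of this kind for decentralized shields.

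Goal-independent traffic rules for grid robots go back to the social laws of Shoham and Tennenholtz [8]. Demaine et al. [9] show that centralized planning on rectangular grids takes time proportional to the largest individual distance. They also prove an $\Omega(n^{1/4})$ stretch bound for densely packed disks, which concerns centralized motion and has a geometric cause.

We borrow several tools. Signalling through movement appears in [12, 13], and the product argument in Lemma 1 is the rectangle property of communication complexity [14]. We also use time-expanded flows for unlabeled agents [11], the simulation of swaps by rotations [9, 10], and odd-even transposition networks [15].

## 3 Preliminaries

A *map* is a finite connected set $V$ of cells of the square grid. There are $n$ agents, with $1\le n<|V|$. A *configuration* $s$ places them on distinct cells, and $\mathrm{occ}(s)$ is the set of these cells. Any configuration may be the start. Logarithms are to base 2.

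In each step, every agent waits or moves in one of four directions. A move into a wall has no effect. As in [1], a joint action is *safe* if no two agents end on the same cell or exchange cells. The *collision shield* is the centralized shield that allows exactly the safe joint actions.

Let $\mathrm{dist}(s,g)$ be the least number of safe steps from $s$ to $g$, and let $B_s(d)=\{g:\mathrm{dist}(s,g)\le d\}$. Safe steps are reversible, so $\mathrm{dist}$ is symmetric. An edge between adjacent cells is *mixed* if exactly one of its ends is occupied. To *turn* a $2\times2$ square is to move its contents one cell clockwise, which is always safe.

**Definition 1 (Decentralized Shield [1])** *An* individual shield *is a deterministic finite automaton that reads the current label and its own agent's action, and allows the action if it moves to an accepting state. A* decentralized shield *$D$ consists of one individual shield per agent. In every reachable situation, each agent must have an allowed action, and every combination of allowed actions must be safe.*

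We take the label to be the whole configuration. Our lower bounds therefore cover coarser labels as well, such as the relative positions used in [1].

The *decomposition algorithm* of [1] treats each state of a centralized shield and each label separately. It picks a safe joint action, which we call the *seed*, and visits the agents in some order. Each agent receives every further action that keeps all combinations safe and leaves the next shield state identifiable from the labels. The seeds and orders may vary with the state and label.

## 4 Goal-Independent Shielding

A shield designed for one known goal can simply force an optimal plan. We consider a shield that must serve every goal, while the agents' policies may depend on the goal.

**Definition 2 (Slowdown)** *Let $\mathrm{time}_D(s,g)$ be the length of a shortest run from $s$ to $g$ allowed by $D$, or $\infty$ if there is none. The* slowdown *of $D$ is the maximum of $\mathrm{time}_D(s,g)/\mathrm{dist}(s,g)$ over all pairs with $0<\mathrm{dist}(s,g)<\infty$.*

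No learning algorithm can reach $g$ in fewer than $\mathrm{time}_D(s,g)$ steps. Conversely, the agents can achieve this time by each replaying its part of a shortest run.

**Problem 1 (Price of Decentralization)** *Given a map and a number of agents, find the least slowdown of a decentralized shield.*

## 5 Arbitrary Maps

The answer depends on how fast agents can leave the cells on which they start.

**Definition 3 (Outflow and Delay)** *For a configuration $s$, an integer $t\ge1$ and a real $x$, let*
$$\mathrm{out}_s(t)=\max_{g\in B_s(t)}|\mathrm{occ}(g)\setminus\mathrm{occ}(s)|,\qquad \tau_s(x)=\min\{t\ge1: t\cdot\mathrm{out}_s(t)\ge x\}.$$

The outflow is nondecreasing in $t$. It is at least 1, because every configuration has a mixed edge.

Under a decentralized shield, the sets of cells offered to different agents must be disjoint. An agent can therefore have a choice only if a spare cell is reserved for it. We show that this allows $O(\mathrm{out}_s(t))$ bits of choice in each of the first $t$ steps, and that this rate can be achieved. The next theorem is proven in Section A.

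**Theorem 1** *The following hold on every map.*

*(a) For every decentralized shield $D$, start $s$ and $d\ge1$, some $g\in B_s(d)$ has $\mathrm{time}_D(s,g)\ge\frac14\tau_s(\log|B_s(d)|)$.*

*(b) There is one decentralized shield $D^*$ such that, whenever $\mathrm{dist}(s,g)=d<\infty$,*
$$\mathrm{time}_{D^*}(s,g)\le d+60\,\tau_s(\log|B_s(d)|).$$

*(c) The least slowdown lies between $\tau^*/4$ and $61\tau^*$, where $\tau^*=\max_s\tau_s(\log|B_s(1)|)$.*

## 6 Square Rooms

We now take $V$ to be an $m\times m$ square with $m\ge2$, and write
$$h=m^2-n,\qquad \mu=\min(n,h),\qquad \sigma=\frac n\mu+\frac{\sqrt n}{\mu^{1/4}}.$$
All constants hidden in asymptotic notation are absolute.

### 6.1 The Optimal Slowdown

Suppose that the agents fill a square in a much larger room. Turning any set of disjoint $2\times2$ squares gives $2^{\Omega(n)}$ goals at distance one. The perimeter limits the outflow to $O(t\sqrt n)$, so $t$ steps offer $O(t^2\sqrt n)$ bits of choice. This forces $t=\Omega(n^{1/4})$. Section B extends the calculation to every density and shows that no start is worse.

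**Theorem 2** *In every square room, the least slowdown of a decentralized shield is $\Theta(\sigma)$. Moreover, there is a start $s^*$ from which every decentralized shield reaches at most a $2^{-n/32}$ fraction of $B_{s^*}(1)$ within $\sigma/300$ steps.*

Table 1: The three regimes of Theorem 2.

| Empty cells | Least slowdown |
|---|---|
| $h\ge n$ | $\Theta(n^{1/4})$ |
| $n^{2/3}\le h\le n$ | $\Theta(n^{1/2}h^{-1/4})$ |
| $1\le h\le n^{2/3}$ | $\Theta(n/h)$ |

The lower bound survives two ways of giving the shield information about the goal. A *library* is a set of decentralized shields, one of which is selected for the episode once the goal is known. In a *$b$-bit assisted* shield, a coordinator who knows the goal appends $b$ bits to each label, and Definition 1 must hold for all messages.

**Corollary 1** *In every square room, a library of fewer than $2^{n/32}$ shields has slowdown at least $\sigma/300$. For $b\ge1$, the least slowdown of a $b$-bit assisted shield is $\Theta(1+\min(\sigma,n/b))$.*

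### 6.2 The Choices of the Decomposition Algorithm

The most natural seed has every agent wait. The algorithm never removes its seed, so the following bound applies to that choice, whatever the orders.

**Proposition 1** *In every square room, a decentralized shield that always allows every agent to wait has slowdown at least $\lfloor\sqrt n\rfloor$.*

For $h\ge n$, this is of the order of the square of the optimum. Forced moves are thus necessary to reach the optimal order.

The shield $D^*$ remembers the start and a long history. In rooms, that memory can be replaced by the agents' own positions. Partly occupied $2\times2$ squares act as switches that tell the shield which full squares to turn. With these turns, the agents write a joint action into the order in which they stand, and the shield reads and executes it. Section C gives the construction.

**Theorem 3** *There is an absolute constant $C$ with the following property. For every even $m\ge6$ and $1\le n<m^2$, there is a centralized shield with at most $C$ states that allows exactly the safe joint actions, together with seeds and agent orders, for which the decomposition algorithm outputs a shield of slowdown at most $C\sigma$. Each individual shield in the output is equivalent to one with at most $C$ states.*

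## 7 Limitations

Our bounds concern worst-case starts and goals. For two agents $\sigma$ is constant, which is consistent with the experiments in [1].

The upper bounds use the positions and identities of all agents. They show that short runs exist, but not that a learner will find them. The constant in Theorem 3 is large, and it counts automaton states rather than the size of the transition table.

## 8 Conclusion & Future Work

In square rooms, goal-independent decentralization has a polynomial cost that no improvement to the decomposition algorithm can remove. With suitable choices and constant memory, that algorithm matches this cost in rooms of even side at least six. We leave open whether the same order is achievable with no memory, and whether constant memory suffices on arbitrary maps.

## A Proof of Theorem 1

We need one lemma for each direction.

**Lemma 1** *Under any decentralized shield, at most $16^{t\cdot\mathrm{out}_s(t)}$ configurations are reachable from $s$ within $t\ge1$ steps.*

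Proof: Write $\varphi=\mathrm{out}_s(t)$ and $S=\mathrm{occ}(s)$. Fix a possible history of configurations $s=s_0,\dots,s_u$ with $u<t$.

Let $H_i$ be the set of action sequences that agent $i$'s shield allows along these labels and that produce agent $i$'s positions. An agent's motion depends only on its own action, and its shield reads only that action and the labels. Hence every member of $\prod_iH_i$ is a run with this history.

Let $T_i$ be the set of cells to which agent $i$ may go next after some sequence in $H_i$. These sets are nonempty, and the possible next configurations are exactly the members of $\prod_iT_i$. By safety, the $T_i$ are pairwise disjoint.

Let $I=\{i:T_i\not\subseteq S\}$. Some next configuration puts all agents of $I$ outside $S$. It lies in $B_s(t)$, so $|I|\le\varphi$. The other $n-|I|$ sets are disjoint subsets of $S$, which gives $\sum_{i\notin I}(|T_i|-1)\le|I|$. Since $|T_i|\le5$ and $|T_i|\le2^{|T_i|-1}$,
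$$\prod_i|T_i|\le5^{|I|}2^{|I|}\le10^\varphi.$$
The number of histories with at most $t$ steps is therefore at most $\sum_{u=0}^t10^{u\varphi}\le16^{t\varphi}$. ∎

**Lemma 2** *Some configuration in $B_s(t)$ has at least $\mathrm{out}_s(t)/12$ pairwise disjoint mixed edges.*

Proof: Let $s'\in B_s(t)$ attain $\varphi=\mathrm{out}_s(t)$. Let $Z$ be the symmetric difference of $\mathrm{occ}(s)$ and $\mathrm{occ}(s')$, so $|Z|=2\varphi$. Take a maximal matching among the edges that meet $Z$. Each cell of $Z$ is matched or adjacent to a matched cell. One edge accounts in this way for at most eight cells, so the matching has at least $\varphi/4$ edges.

A matching edge with exactly one end in $Z$ is mixed in $s$ or in $s'$. Let $M$ be the set of matching edges with both ends in $Z$. We show that one configuration in $B_s(t)$ makes all of $M$ mixed. One of these three configurations then proves the lemma.

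Form a network with unit-capacity nodes $(v,u)$ for $v\in V$ and $0\le u\le t$. There is an arc from $(v,u)$ to $(w,u+1)$ when $w$ equals or neighbors $v$. Each node $(v,0)$ with $v\in\mathrm{occ}(s)$ supplies one unit. For each edge of $M$, its two nodes at time $t$ feed a new node, which must send exactly one unit to the sink. The other nodes at time $t$ feed the sink directly.

Average the flow in which everyone waits with the flow of a $t$-step plan from $s$ to $s'$. Every cell of $Z$ ends with flow $1/2$, so this average is feasible. By integrality of network flows, there is a feasible integral flow. It consists of $n$ paths that never share a cell at the same time. Whenever two paths exchange cells, let both wait instead and trade their continuations. This preserves the occupied cells at all times and yields the required safe plan. ∎

For part (a), let $T=\max_{g\in B_s(d)}\mathrm{time}_D(s,g)$, which we may assume finite. We have $T\ge1$, and Lemma 1 gives
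$$\log|B_s(d)|\le4T\,\mathrm{out}_s(T)\le4T\,\mathrm{out}_s(4T).$$
Hence $\tau_s(\log|B_s(d)|)\le4T$.

For part (b), the shield records the start $s$ and lists the other reachable configurations in order of distance from $s$. It runs the following phase for $t=1,2,4,\dots$.

1. Force a $t$-step plan to the configuration of Lemma 2, which has $k\ge\mathrm{out}_s(t)/12$ disjoint mixed edges.
2. For $12t$ steps, let the agent on each of these edges either wait or cross its edge. All other agents wait.
3. Force these $k$ agents back in one step, and then force the reverse of the plan.

Stage 2 has $2^{12tk}\ge2^{t\cdot\mathrm{out}_s(t)}$ possible histories, all visible in the labels. One of them means "continue". The others name the listed configurations in order, and any surplus histories also mean "continue". If a configuration was named, the shield forces a shortest plan to it and restarts from there. It stops doubling $t$ once the whole list can be named, so it has finitely many states.

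All individual shields can track this state from the labels, and all allowed combinations are safe. A phase takes at most $15t$ steps. With $\tau=\tau_s(\log|B_s(d)|)$, every goal in $B_s(d)\setminus\{s\}$ can be named in the first phase with $t\ge\tau$. That phase has $t<2\tau$, so it ends within $15(2t-1)<60\tau$ steps.

For part (c), the lower bound is part (a) with $d=1$. Since $D^*$ restarts, it can carry out any centralized plan one step at a time, spending at most $1+60\tau^*\le61\tau^*$ steps on each. ∎

## B Bounds for Square Rooms

### B.1 An isoperimetric lemma

A *line* is a row or column, and a *window* is a run of consecutive cells in a line. Given a black and white coloring, let $\mathrm{bal}(X)$ be the smaller of the two color counts in a set $X$.

**Lemma 3** *Let $m\ge2$, $t\ge1$ and $\ell=\min(t,\lfloor m/2\rfloor)$. There are four families of windows in the $m\times m$ array, depending only on $m$ and $t$, with the following properties. Within each family the windows are disjoint, and their lengths lie in $[2\ell,3\ell)$. For every coloring whose rarer color has $\nu$ cells, one family satisfies*
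$$\sum_w\mathrm{bal}(w)\ge\min(\nu,t\sqrt\nu)/384.$$

Proof: Cut each line into $\lfloor m/\ell\rfloor\ge2$ segments of length $\ell$, except that the last segment also takes the remainder. The windows are the unions of two consecutive segments. Split them into four families by orientation and by the parity of the first segment.

For a line $L$, put $y(L)=\min(t,\mathrm{bal}(L))\le\ell$. Give each segment its majority color, breaking ties arbitrarily. If two consecutive segments of $L$ differ, their window has balance at least $\ell/2$. Otherwise the same color is a weak minority in all windows of $L$, so their balances sum to at least $\mathrm{bal}(L)$. In both cases the sum is at least $y(L)/2$. Hence one family has total balance at least $W/8$, where $W=\sum_Ly(L)$.

Assume that black is the rarer color and $\nu\ge1$. Put $\theta=\min(t,\sqrt\nu/4)\le m/4$. It suffices to prove $W\ge\theta\sqrt\nu/12$, so suppose otherwise.

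Call a line *pale* if it has fewer than $\theta$ black cells, and *dark* if it has fewer than $\theta$ white cells. Then $y$ counts the black cells of a pale line and the white cells of a dark line. Every other line has $y\ge\theta$, so there are fewer than $\sqrt\nu/12\le m/12$ other lines.

Since $\nu\le m^2/2$, at most $2m/3$ columns are dark. Thus at least $m/4$ columns are pale. A cell in a dark row and a pale column is counted in $W$ whatever its color. The number of dark rows is therefore at most $4W/m<\sqrt\nu/12$.

It follows that fewer than $\sqrt\nu/6$ rows are not pale, and by symmetry the same holds for columns. At most $W$ black cells lie in pale lines. Therefore
$$\nu\le W+\nu/36<\nu/48+\nu/36,$$
a contradiction. ∎

### B.2 Proof of Theorem 2

For the upper bound, let $t=\lceil\sigma\rceil$. The definition of $\sigma$ gives
$$\min(\mu,t\sqrt\mu)\ge n/t.\tag{1}$$
Given $s$, color the occupied cells black and take the family provided by Lemma 3.

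In each window $w$, choose a target set with one cell per agent that includes $\mathrm{bal}(w)$ initially empty cells. Match the starts $p_1<p_2<\cdots$ with the targets $q_1<q_2<\cdots$. Let each agent walk to its target and then wait. After $u$ steps, agent $i$ is at the median of $p_i-u$, $q_i$ and $p_i+u$. This is strictly increasing in $i$, so the plan is safe, and it ends within $3t$ steps.

Hence $\mathrm{out}_s(3t)\ge n/(384t)$. Since $\log|B_s(1)|\le n\log5<3n$, we get $\tau^*\le1152t$, and Theorem 1(c) gives slowdown $O(\sigma)$.

For the lower bound, split the $2\times2$ squares of the room into four classes by the parities of their coordinates. The squares in each class are disjoint, and some class covers at least $n/4$ agents. That class has at least $n/16$ nonempty squares, and turning different subsets of them gives different configurations. Thus $|B_s(1)|\ge2^{n/16}$ for every $s$.

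In $s^*$, let the rarer kind of cell, occupied or empty, fill a corner of the room in rows of width $\lceil\sqrt\mu\rceil$. There are at most $2\lceil\sqrt\mu\rceil\le4\sqrt\mu$ mixed edges, and at most one agent crosses each per step. Therefore
$$\mathrm{out}_{s^*}(t)\le\min(\mu,4t\sqrt\mu).$$

Let $c=1/300$ and $1\le t\le c\sigma$. Then $t\le2cn/\mu$ or $t\le2c\sqrt n/\mu^{1/4}$, so
$$t\cdot\mathrm{out}_{s^*}(t)\le\max(2cn,16c^2n)=2cn.$$
By Lemma 1, at most $2^{8cn}\le2^{n/32}$ configurations are reachable within $t$ steps. This count also holds for $t=0$. Dividing by $|B_{s^*}(1)|$ proves the stated fraction. Some goal at distance one is missed, so the slowdown is at least $\sigma/300$. ∎

### B.3 Proofs of Corollary 1 and Proposition 1

The claim about libraries follows from Theorem 2 by a union bound.

For an assisted shield, include the messages in the histories of Lemma 1. The count increases by a factor of at most $2^{bt}$. For $t\le c\min(\sigma,n/b)$, at most $2^{9cn}\le2^{n/32}$ configurations are then reachable from $s^*$. Since slowdown is always at least 1, the lower bound follows. For the upper bound, either ignore the messages, or have everyone wait for $\lceil3n/b\rceil$ steps while the next joint action is broadcast and then force it if it is safe. This proves Corollary 1. ∎

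For Proposition 1, no agent may enter an occupied cell, because its occupant may wait. By induction on $\delta$, an agent at distance at least $\delta$ from every initially empty cell cannot move before step $\delta$. Start with a full corner square of side $r=\lfloor\sqrt n\rfloor$, placing the remaining agents anywhere. The corner agent cannot move before step $r$. Turning the corner $2\times2$ square moves it in one centralized step. ∎

## C Proof of Theorem 3

We build a controller with a constant number of operations, each costing $O(1)$ steps. We then show that any safe joint action can be reproduced by $O(\sigma)$ operations. Applying this to each step of a shortest plan proves the bound on slowdown.

### C.1 The controller

A *command* is a function that assigns a safe joint action to every configuration. The controller cycles through a list of $O(1)$ commands, specified below, spending nine steps on each.

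The first eight steps form two *free rounds*. A free round has one step for each direction. In that step, every agent may wait, or move in that direction if the target cell is empty. All combinations of these moves are safe.

The controller compares the parity of the sum of all agents' coordinates at the starts of the two rounds. If the parities differ, the ninth step forces the command. Otherwise it forces everyone to wait. The controller has $O(1)$ states, and its transitions depend only on labels.

In one pass through the list, the agents can perform either of two *operations*:

- **Call one command.** In that command's slot, one agent crosses a mixed edge in the first round and returns in the second.
- **Flip any set of disjoint mixed edges.** The agents on these edges cross them in the second round of a slot.

Now let the centralized shield track the controller while allowing all safe joint actions. Its next state is the same for all safe actions, so the identifiability test of the decomposition algorithm always passes.

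In a ninth step, use the forced action as the seed. In a free step heading east, use the all-wait seed and visit agents from west to east. An agent with an empty cell to its east is visited before every other neighbor of that cell, so it receives the move. Treat the other directions symmetrically.

The algorithm's output therefore allows every run described below. Each of its individual shields needs only the controller's state and a rejecting state.

### C.2 Built-in permutations

A permutation of cells acts on a configuration by moving their contents. A *layer* exchanges the ends of a set of disjoint edges. A *local permutation* acts separately on disjoint rectangles with sides at most 13. Adjacent transpositions generate all permutations of a rectangle, so every local permutation is a product of $O(1)$ layers.

Any one layer can be performed by $O(1)$ fixed commands, as in [9, 10]. Number a $2\times3$ rectangle with $1,2,3$ above $4,5,6$. Apply the rotations
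$$(1\;2\;3\;6\;5\;4),\qquad(1\;4\;5\;2),\qquad(2\;5\;6\;3)$$
in this order. Each is safe in every configuration, and together they exchange 5 and 6. By symmetry this works for any edge on a long side. Give each edge of the layer such a rectangle, and split the edges into $O(1)$ groups with disjoint rectangles.

We may therefore *build in* any $O(1)$ local permutations that depend only on $m$ and $n$, together with their inverses. Only two other commands are needed, called RELAY and DECODE.

### C.3 Turning an arbitrary set of blocks

Partition the room into $2\times2$ *blocks*. A block is *full*, *empty*, or otherwise *partial*.

Flips suffice to turn a partial block: starting behind an empty cell, its agents advance one at a time. They also suffice for a full block next to an empty one. The agent whose move runs along the common side makes a detour through the empty block while the other three advance. Both procedures take $O(1)$ flips and can run in parallel in disjoint places. Turning a partial block at most three times can make its top left cell occupied or empty, as desired.

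A *shuffle* of a path of $\lambda$ blocks alternates two kinds of rounds. One exchanges the blocks in positions $(1,2),(3,4),\dots$, and the other those in positions $(2,3),(4,5),\dots$. Contents move by translation, so each round is a local permutation and is its own inverse. Each block advances one position per round, pausing for one round at an end before turning back. This has two consequences:

- After $\lambda$ rounds the order is reversed, so every two blocks have been exchanged.
- For $q\le\lambda$, each block visits $q$ consecutive positions within $2q$ rounds.

Let $t=\lceil\sigma\rceil$. Apply Lemma 3 to the array of blocks, and build in the shuffles of its four families of windows. Also fix a snake path through all blocks and build in its shuffle.

**RELAY.** Let there be $F$ full and $K$ partial blocks. If $F=0$ or $K=0$, everyone waits. Otherwise number the blocks of each kind by their smallest agent index. Let $q=\lceil F/K\rceil$, and let $r\in\{0,\dots,q-1\}$ be the snake position of agent 1's block modulo $q$. For each $j\le K$, turn full block number $rK+j$ if it exists and partial block number $j$ has its top left cell occupied.

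**Lemma 4** *From any configuration, any set $X$ of blocks can be turned, with no other net change, in $O(\sigma)$ operations.*

Proof: We follow the blocks of $X$ as they move, and proceed in four stages.

*Stage 1.* We obtain a set $P$ of disjoint adjacent pairs, each with one full and one empty block, such that $|P|$ plus the number of partial blocks is $\Omega(n/t)$.

If fewer than $n/8$ blocks are full, then at least $n/6$ are partial, and we take $P=\emptyset$. Otherwise color the full blocks black and the rest white. At least $h/4$ are white, so the rarer color has at least $\mu/8$ blocks. By Lemma 3 and (1), one family has total balance $\beta=\Omega(n/t)$.

A window $w$ has length at least $2\ell$, so it contains at least $\ell\,\mathrm{bal}(w)$ black-white pairs. All of them are exchanged within $3\ell$ rounds of the shuffle. Some round therefore exchanges at least $\beta/3$ such pairs. Stop just before that round. These pairs are adjacent and disjoint. Put those whose white block is empty into $P$; each of the others contains a partial block.

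*Stage 2.* Use flips to turn the members of $X$ that are partial or belong to a pair in $P$. Then move one agent into the empty block of each pair. There are now $K=\Omega(n/t)$ partial blocks, and every member of $X$ that still needs turning is full. If $F=0$, skip the next stage. Otherwise $q=\lceil F/K\rceil=O(t)$.

*Stage 3.* Shuffle the snake for $2q$ rounds. Since $q\le F$, the snake has at least $q$ positions, so $r$ takes every value. Shuffles and turns do not change the numbering of blocks. The first time each value occurs, turn the partial blocks so that they select the remaining members of $X$ among full blocks $rK+1,\dots,rK+K$. Call RELAY, and turn the partial blocks back.

*Stage 4.* Undo the snake shuffle, return the agents moved into empty blocks in Stage 2, and undo the shuffle of Stage 1. Each stage uses $O(t)$ operations. ∎

**Lemma 5** *Any local permutation can be performed in $O(\sigma)$ operations.*

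Proof: It suffices to treat a layer. For each $\gamma\in S_4$, build in the permutation that applies $\gamma$ to every block. Conjugating Lemma 4 by these permutations applies any given 4-cycle to any set of blocks. The 4-cycles generate $S_4$, so any given transposition can be applied to any set of blocks with $O(1)$ uses of Lemma 4. This handles edges inside blocks.

The pairs of adjacent blocks split into four matchings. For each matching, build in a permutation that moves the four cells along each pair's common side into the pair's first block. Conjugating by it reduces the edges between these blocks to transpositions inside blocks. ∎

### C.4 Performing an arbitrary joint action

Cut each side of the room into intervals of lengths between 6 and 11, dividing it into *tiles*. The *interior* of a tile consists of the cells not on its border, of which there are at least 16. A tile is *heavy* if it holds at least 12 agents, and *light* otherwise.

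For $j\ge12$ we have $j!\ge5^j$. Fix a surjection from the orderings of $j$ items onto the lists of $j$ actions.

**DECODE.** In each heavy tile, read the agents' indices row by row. Map their relative order to a list of actions, and assign these to the occupied cells in the same reading order. Agents in light tiles wait. If the resulting joint action is unsafe, everyone waits.

**Lemma 6** *The effect of any safe joint action can be reproduced by five local permutations and one call of DECODE.*

Proof: Let $S$ be the set of occupied cells, and let $\pi(v)$ be the destination of the agent on $v\in S$. The map $\pi$ is injective and moves cells by at most one step. In particular, a cell in the interior of a tile can only be the image of a cell in that tile.

First apply a local permutation within the tiles. In each heavy tile, rearrange the agents on the same cells so that their order encodes the actions of $\pi$ on those cells. In each light tile, move all agents into the interior.

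Now call DECODE. The moves from heavy tiles form a restriction of a safe joint action, and none enters the interior of a light tile. The decoded action is therefore safe and is executed.

For a tile $T$, let $U_T$ be $\pi(S\cap T)$, together with the interior of $T$ if $T$ is light. These sets are pairwise disjoint. Every agent that started in $T$ is now in $U_T$, and so is its destination. It remains to apply a suitable permutation of each $U_T$.

The set $U_T$ lies in $T$ enlarged by one cell on each side, a rectangle with sides at most 13. Split the tiles into four classes by the parities of their row and column. Within a class the enlarged tiles are disjoint, so four local permutations finish the task. ∎

By Lemmas 5 and 6, every safe joint action is reproduced in $O(\sigma)$ operations. The command list has $O(1)$ entries, so each operation takes $O(1)$ steps. Together with Section C.1, this proves Theorem 3. ∎
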